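# SUPERLINEAR CONVERGENCE OF A GENERALIZED NEWTON METHOD WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** At iteration $k$, Saito's method for the Karush-Kuhn-Tucker equations improves an approximate inverse Jacobian $V_{k-1}$ to $V_k$ by $k$ Schulz steps. We ask what this growing number of steps can achieve when strict complementarity fails. We assume Lipschitz Hessians, independent active constraints and second order sufficiency. The method is started near the solution, in a generic direction, with at least two sufficiently accurate initial inverses. It then converges only linearly, with ratio $1/2$. However, if the step uses $2V_k-V_{k-1}$ in place of $V_k$, it converges superlinearly, with ratio asymptotic to $(\log 2)\,k\,2^{-k-1}$. The same holds at a singular zero, of any corank, of a smooth square system that is 2-regular in one kernel direction. We prove a matching lower bound for iterations that stay in a cone of regular directions and whose matrices remain asymptotic inverses.

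*Mathematics Subject Classification.* Primary 65K05; Secondary 65H10, 90C30.

*Key words and phrases.* K-K-T point, strict complementarity, singular Jacobian, Schulz iteration, superlinear convergence.

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad x\ge 0, \tag{1}$$

with $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$. Saito [14], following Noda and coauthors (see [12]), solves its Karush-Kuhn-Tucker (K-K-T) equations by a Newton method that, after finitely many iterations, needs no linear solver. At iteration $k$ the previous approximate inverse is improved by $k$ steps of the Schulz iteration [15]. Superlinear convergence is obtained under hypotheses that include strict complementarity and make the Jacobian nonsingular.

For a nonsingular Jacobian the growing number of inner steps is unnecessary: by Ulm [16] and Hald [6], one step already gives R-quadratic convergence. We ask whether it is of use when strict complementarity fails. The Jacobian is then singular at the solution, and the matrices to be approximated are unbounded.

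Much is known about singular zeros when linear systems may be solved. Under 2-regularity, Newton's method and its small perturbations converge with ratio $1/2$ from a starlike domain ([5], [7], [4]). Broyden's method is also only linearly convergent at simple singularities (see [11]). Schröder's classical doubling of the step leads to schemes that alternate Newton steps with overrelaxed ones. These converge superlinearly over cycles of two or three linear solves ([2], [9]), or at a fast linear rate under weaker smoothness [13]. Recent fast methods use the numerical rank and second derivatives [10], or path tracking in corank one [8]. For (1) one can also solve quadratic subproblems [1] or identify the active constraints [3]. We know of no earlier superlinear convergence theorem at a 2-regular singular zero for a method that updates its inverse by matrix products alone.

We change one line of Saito's algorithm: the step is taken with $2V_k-V_{k-1}$. This requires no further evaluation or matrix product, no tuning parameter, and no knowledge of the rank or of the active set. The extrapolation almost doubles the step along the kernel, where the inverses grow, and almost preserves it in the other directions. The error left by the $k$ Schulz steps turns out to be useful, because it stabilizes the direction of approach.

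All results are local and concern exact arithmetic. Under the assumptions of Section 2 and the starting condition (13), Theorem 1 shows that the original step has ratio $1/2$. Theorem 2, the main result, shows that the new step is Q-superlinear and gives its exact rate. Theorem 3 bounds the speed of any step rule whose iterates stay in a regular cone and whose matrices remain asymptotic inverses. The new step attains this bound asymptotically.

## 2 Preliminaries and Notations

Vectors carry the Euclidean norm and matrices the induced norm. For $w=(x,y,z)\in\mathbf R^l$, $l=2n+m$, put

$$K(w)=f(x)+y^Tg(x)-z^Tx,\qquad r(w)=\begin{pmatrix}\nabla_xK(w)\\ g(x)\\ (x_iz_i)_{i=1}^n\end{pmatrix},\qquad J(w)=\nabla r(w).$$

Let $w^*=(x^*,y^*,z^*)$ be a K-K-T point, that is, $r(w^*)=0$, $x^*\ge0$ and $z^*\ge0$. Set

$$I_+=\{i:z_i^*>0\},\qquad I_0=\{i:x_i^*=z_i^*=0\}.$$

Strict complementarity means that $I_0$ is empty. We allow any $I_0$.

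**Assumption.**

(A1) The second derivatives of $f$ and $g$ are Lipschitz near $x^*$.

(A2) The gradients $\nabla g_j(x^*)$ and the coordinate vectors with indices in $I_+\cup I_0$ are linearly independent.

(A3) We have $\xi^T\nabla_x^2K(w^*)\xi>0$ for every $\xi\ne0$ such that $\nabla g(x^*)\xi=0$, $\xi_i=0$ on $I_+$ and $\xi_i\ge0$ on $I_0$.

The proofs apply to more general equations. Let $r:\mathbf R^l\to\mathbf R^l$ have a Lipschitz Jacobian $J$ near a zero $w^*$, and let $\nu=\dim\ker J(w^*)$. Translate and rotate $w$, and multiply $r$ by a nonsingular matrix, so that

$$w^*=0,\qquad w=(a,b)\in\mathbf R^{l-\nu}\times\mathbf R^\nu,\qquad J(0)=\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$

The algorithm below is invariant under these changes. When $\nu\ge1$ we require two conditions.

(H1) The last $\nu$ rows of $J(w)$ equal $B(w)+O(\|w\|^2)$, where $B$ is linear and $B(w)w'=B(w')w$.

Write $B(w)=(C(w)\ \ D(w))$, with $D(w)$ of size $\nu\times\nu$, and call $w$ *regular* if $\det D(w)\ne0$. We identify $b$ with $(0,b)$, so that $D(b)b'=D(b')b$.

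(H2) Some vector of $\ker J(0)$ is regular.

Condition (H1) holds whenever $r$ has a Lipschitz second derivative. Condition (H2) is 2-regularity in one kernel direction, as in [7].

**Lemma 1.** *Under* (A1)-(A3) *we have $\nu=|I_0|$. If $I_0\neq\emptyset$, then* (H1) *and* (H2) *hold.*

*Proof.* The kernel of $J(w^*)$ consists of the vectors $(\xi,\eta,\zeta)$ satisfying

$$\nabla_x^2K\,\xi+\nabla g^T\eta=\zeta,\qquad \nabla g\,\xi=0,\qquad \xi_i=0\ \ (i\in I_+),\qquad \zeta_i=0\ \ (x_i^*>0).$$

For any two such vectors,

$$\xi'^T\nabla_x^2K\,\xi=\sum_{i\in I_0}\xi_i'\zeta_i. \tag{2}$$

If $\xi$ vanishes on $I_0$, then (2) and (A3) give $\xi=0$, and (A2) gives $\eta=0$ and $\zeta=0$. Thus the projection $(\xi,\eta,\zeta)\mapsto u=(\xi_i)_{i\in I_0}$ is injective on the kernel. The rows of $J(w^*)$ belonging to $x_iz_i$, $i\in I_0$, are zero. Hence $\nu=|I_0|$ and the projection is bijective. We take these products as the last $\nu$ components of $r$. They are homogeneous quadratics in $w-w^*$, so (H1) holds.

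On the kernel, $(\zeta_i)_{i\in I_0}=Su$ for some matrix $S$. By (2) and (A3), $S$ is symmetric and $u^TSu>0$ for nonzero $u\ge0$. For any positive numbers $c_i$, the function $\frac12u^TSu-\sum c_i\log u_i$ therefore attains a minimum on the open positive orthant, and there $u_i(Su)_i=c_i$. So the image of the map $u\mapsto(u_i(Su)_i)_i$ contains an open set. By Sard's theorem its derivative is nonsingular somewhere. Up to a linear change of variables this derivative is $D(b)$, which proves (H2). ∎

From now on we assume $\nu\ge1$, (H1) and (H2), except in Theorem 2(ii). A *regular cone* is a closed cone whose nonzero vectors are all regular. Estimates of the following kind go back to [5] and [2].

**Lemma 2.** *Let $w=(a,b)$ lie in a fixed regular cone, let $t=\|w\|>0$ be small, and let $\|w'\|\le t$. Then $J(w)$ is nonsingular and, uniformly,*

$$J(w)^{-1}J(w')=\begin{pmatrix}I&0\\ D(w)^{-1}C(w'-w)&D(w)^{-1}D(w')\end{pmatrix}+O(t), \tag{3}$$

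$$J(w)^{-1}r(w)=\Big(a,\ \tfrac12b-\tfrac12D(w)^{-1}C(w)a\Big)+O(t^2), \tag{4}$$

$$\det J(w)=t^\nu\big(\det D(w/t)+O(t)\big). \tag{5}$$

*Proof.* Let $S_t=\operatorname{diag}(I,t^{-1}I)$. The Lipschitz condition, (H1) and integration along $[0,w]$ give

$$S_tJ(w')=\begin{pmatrix}I&0\\ C(w'/t)&D(w'/t)\end{pmatrix}+O(t),\qquad S_tr(w)=\Big(a,\ \frac{B(w)w}{2t}\Big)+O(t^2).$$

For $w'=w$ the block matrix has a uniformly bounded inverse. Multiplying by $(S_tJ(w))^{-1}$ gives (3) and (4), and taking the determinant gives (5). ∎

By (4), a Newton step from a small positive multiple of a regular vector $v$ leads approximately to the same multiple of the kernel vector

$$\hat v=\big(0,\ \tfrac12D(v)^{-1}B(v)v\big).$$

Both $v$ and $\hat v$ are regular exactly when the homogeneous polynomial

$$\pi(v)=\det D(v)\cdot\det D\big(\operatorname{adj}(D(v))\,B(v)v\big)$$

is nonzero at $v$. On the kernel, $\pi(v)=(\det D(v))^{\nu+2}$. So by (H2), $\pi(v)\neq0$ for almost every unit vector $v$.

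## 3 Algorithm with an Extrapolated Inverse

Write $J_k=J(w_k)$.

**Algorithm.** Choose $w_1$, an integer $N\ge2$, a tolerance $\rho\ge0$ and $\beta\in\{0,1\}$. Iteration $k=1,2,\dots$ has three steps.

*Step 1.* If $k\le N$, take any matrix $V_k^{(0)}$ with $\|I-V_k^{(0)}J_k\|\le\rho$. If $k>N$, set $V_k^{(0)}=V_{k-1}$.

*Step 2.* Perform the Schulz steps

$$V_k^{(p)}=V_k^{(p-1)}\big(2I-J_kV_k^{(p-1)}\big),\qquad p=1,\dots,k,$$

and set $V_k=V_k^{(k)}$.

*Step 3.* Set

$$w_{k+1}=w_k-\big[V_k+\beta\big(V_k-V_k^{(0)}\big)\big]r(w_k).$$

The choice $\beta=1$ is the new method. The choice $\beta=0$ is the method of [14], except that Step 1 tests $I-VJ$ rather than $I-JV$. Near a singular zero these two tests are not equivalent.

Put $t_k=\|w_k-w^*\|$, $T_k=I-V_k^{(0)}J_k$ and $E_k=I-V_kJ_k$. A Schulz step squares the residual. So, as long as $J_k$ is nonsingular,

$$E_k=T_k^{2^k},\qquad w_{k+1}=w_k-\big[I-(1+\beta)E_k+\beta T_k\big]J_k^{-1}r(w_k), \tag{6}$$

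$$T_{k+1}=I-(I-E_k)J_k^{-1}J_{k+1}\qquad(k\ge N). \tag{7}$$

We compare these matrices with scalar sequences. Let $s_{N+1}=1/2$ and, for $k>N$,

$$\mu_k=(1-s_k)^{2^k},\qquad \lambda_k=\begin{cases}(1+\mu_k)/2&(\beta=0),\\ \mu_k+s_k/2&(\beta=1),\end{cases}\qquad s_{k+1}=(1-\mu_k)\lambda_k. \tag{8}$$

By induction all these numbers lie in $(0,1)$. For a unit vector $v$ with $\pi(v)\ne0$, put

$$\theta=\frac{\hat v}{\|\hat v\|},\qquad Q=\begin{pmatrix}0&0\\ D(\theta)^{-1}C(\theta)&I\end{pmatrix}. \tag{9}$$

Then $Q^2=Q$ and $Q\theta=\theta$. The next lemma describes any fixed number of iterations.

**Lemma 3.** *Fix $k>N$. As $t_1\to0$, $w_1/t_1\to v$ and $\rho\to0$, the vector $w_k/t_1$ tends to a positive multiple of $\theta$, and $T_k\to(1-s_k)Q$.*

*Proof.* For $j\le N$, both $T_j$ and $E_j$ tend to zero. By (4) and (6), $w_j/t_1\to2^{2-j}\hat v$ for $2\le j\le N+1$. Since $N\ge2$, (3) and (7) give $T_{N+1}\to Q/2$.

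Suppose that $w_j/t_1\to c\theta$ with $c>0$, and that $T_j\to(1-s_j)Q$. Then $E_j\to\mu_jQ$, and (4) and (6) give $w_{j+1}/t_1\to\lambda_jc\theta$. By (3), $J_j^{-1}J_{j+1}\to I-(1-\lambda_j)Q$. Therefore

$$T_{j+1}\to I-(I-\mu_jQ)\big(I-(1-\lambda_j)Q\big)=(1-s_{j+1})Q.\qquad∎$$

**Lemma 4.** *If $\beta=0$, then $s_k\to1/2$. If $\beta=1$, then*

$$s_k\to0,\qquad 2^{k+1}\mu_k\to\log2,\qquad \lambda_k=\frac{k\log2+O(1)}{2^{k+1}}. \tag{10}$$

*Proof.* For $\beta=0$ we have $s_{k+1}=(1-\mu_k^2)/2$. By induction $s_k\ge1/4$, so $\mu_k\to0$ and $s_k\to1/2$.

For $\beta=1$, put $\sigma_k=2^ks_k$, $u_k=2^{k+1}\mu_k$ and $\omega_k=2^{k+1}\exp(-\sigma_k)$. Then $\lambda_k=2^{-k-1}(\sigma_k+u_k)$, and (8) gives

$$\sigma_{k+1}=\sigma_k+(1-\lambda_k)u_k,\qquad \omega_{k+1}=2\omega_k\exp\big(-(1-\lambda_k)u_k\big). \tag{11}$$

Thus $\sigma_k\ge2^N\ge4$ and $\mu_k\le\exp(-4)$. By induction, $s_k\le1/2$ and $\lambda_k<1/3$. Since $-s-s^2\le\log(1-s)\le-s$ on $[0,1/2]$,

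$$\omega_k\exp(-2^{-k}\sigma_k^2)\le u_k\le\omega_k. \tag{12}$$

If $\omega_k<1$, then $\omega_{k+1}<2$. If $\omega_k\ge1$, then $\sigma_k\le(k+1)\log2$, and so $2^{-k}\sigma_k^2\le1$ because $k\ge3$. In that case $u_k\ge\omega_k/3$ and $\omega_{k+1}\le2\omega_k\exp(-2\omega_k/9)<4$. Hence $\omega_k$ and $u_k$ are bounded.

Now (11) and (12) give $\sigma_k=O(k)$, $\lambda_k\to0$, $u_k/\omega_k\to1$ and

$$\log\omega_{k+1}=\varphi(\log\omega_k)+o(1),\qquad \varphi(\tau)=\tau+\log2-\exp\tau.$$

In particular $\limsup\omega_k\le2\exp(-1)<1$. Moreover $\omega_{k+1}\ge2\omega_k\exp(-\omega_k)$, which is at least $\omega_k$ when $\omega_k\le\log2$. Together with boundedness this gives $\inf\omega_k>0$.

So $\log\omega_k$ eventually lies in a compact interval $[\alpha,0]$, which we take to contain the fixed point $\log\log2$ of $\varphi$. On this interval $0\le\varphi'\le1-\exp\alpha<1$. It follows that $\omega_k\to\log2$. Hence $u_k\to\log2$ and $\sigma_k=k\log2+O(1)$, which proves (10). ∎

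## 4 Superlinear Convergence

Fix $N\ge2$ and a compact set $\Theta$ of unit vectors on which $\pi$ does not vanish. The starting condition is

$$0<t_1\le\varepsilon,\qquad (w_1-w^*)/t_1\in\Theta,\qquad \rho\le\varepsilon. \tag{13}$$

By compactness it suffices, in Theorems 1 and 2(i), to treat starting directions near one $v\in\Theta$. We use $\theta$ and $Q$ from (9), and apply Lemma 2 in a regular cone around $\theta$.

Both proofs are inductions from a large index $k_0$. Constants in $O(\cdot)$ are independent of $k$ and $k_0$, and $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $k\ge k_0$. In the inductive step we omit the index $k$ and denote the index $k+1$ by a prime.

We begin with the original step, which is no faster than Newton's method.

**Theorem 1.** *Assume* (H1), (H2) *and $\beta=0$. There is $\varepsilon>0$ such that* (13) *implies $t_{k+1}/t_k\to1/2$.*

*Proof.* The matrix $Q/2$ has spectral radius $1/2$. So there are $\delta,\kappa>0$ such that $\|T^j\|\le\kappa(2/3)^j$ for all $j$ whenever $\|T-Q/2\|\le\delta$. Consider the conditions

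$$0<t_k\le(\tfrac23)^k,\quad \|a_k\|\le(\tfrac34)^kt_k,\quad \|w_k/t_k-\theta\|\le2(\tfrac45)^{k_0}-(\tfrac45)^k,\quad \|T_k-Q/2\|\le\delta.$$

If they hold at $k\ge k_0$, then $E=O((2/3)^k)$, and (4) and (6) give

$$a'=O\big((\tfrac23)^kt\big),\qquad w'=\tfrac12w+O\big((\tfrac34)^kt\big).$$

The direction changes by $O((3/4)^k)$, and $T'=Q/2+o(1)$ by (3) and (7). For large $k_0$ the four conditions therefore hold at $k+1$. By Lemmas 3 and 4 they hold at $k_0$ if $k_0$ is large and $t_1$, $\rho$, $\|w_1/t_1-v\|$ are then taken small. The formula for $w'$ gives the limit. ∎

The extrapolated step converges superlinearly, whether or not the Jacobian is singular.

**Theorem 2.** *Let $\beta=1$.*

(i) *Assume $\nu\ge1$,* (H1) *and* (H2). *There is $\varepsilon>0$ such that* (13) *implies $w_k\to w^*$ and*

$$\frac{\|w_{k+1}-w^*\|}{\|w_k-w^*\|}=\lambda_k+O(4^{-k})=\frac{k\log2+O(1)}{2^{k+1}}. \tag{14}$$

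*The directions $(w_k-w^*)/t_k$ converge to a regular vector of $\ker J(w^*)$. For large $k$, $2^k\|I-V_kJ_k\|$ lies between two positive constants.*

(ii) *If $\nu=0$ and $t_1$, $\rho$ are small enough, then $w_k\to w^*$ Q-superlinearly.*

*In particular, under* (A1)-(A3), *part* (i) *applies to problem* (1) *when strict complementarity fails, and part* (ii) *when it holds.*

*Proof.* (i) Define a linear operator on $\nu\times\nu$ matrices by

$$\Pi Y=D(\theta)^{-1}D(Y\theta).$$

The symmetry of $D$ gives $(\Pi Y)\theta=Y\theta$, and hence $\Pi^2=\Pi$. For the norm $\|Y\|_*=\|\Pi Y\|+\|Y-\Pi Y\|$ we thus have $\|\Pi Y\|_*\le\|Y\|_*$.

Put $q=2^k$. Let $R_k$ denote the first $l-\nu$ rows of $T_k$. Write the last $\nu$ rows as $(L_k\ \ G_k)$, and define $Y_k$ by

$$G_k=(1-s_k)I-Y_k/q.$$

We show that, for large $k_0$, the following conditions pass from any $k\ge k_0$ to $k+1$:

$$0<t_k\le q^{-5},\qquad \|a_k\|\le q^{-3}t_k,\qquad \|w_k/t_k-\theta\|\le2^{1-k_0}-q^{-1}, \tag{15}$$

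$$\|R_k\|\le q^{-4},\qquad \|L_k\|\le\|Q\|+1,\qquad \|Y_k\|_*\le q^{-1}. \tag{16}$$

Recall from Lemma 4 that $s\to0$, $\mu=O(q^{-1})$, $\lambda\to0$ and $q\lambda\to\infty$.

*The inner iteration.* Since $Y=O(q^{-1})$, the binomial formula gives

$$G^j=(1-s)^j\big(I+O(q^{-1})\big)\quad(0\le j\le q),\qquad G^q=\mu I-\frac{\mu}{1-s}Y+O(q^{-3}). \tag{17}$$

Let $\bar T$ be $T$ with $R$ replaced by zero. For $j\ge1$, the first $l-\nu$ rows of $\bar T^j$ vanish and the others are $G^{j-1}(L\ \ G)$. So $\|\bar T^j\|\le\kappa$ for $0\le j\le q$, with $\kappa$ constant, and $\bar T^{q-1}$, $\bar T^q$ are $O(q^{-1})$. Expanding in $T-\bar T$, we find for $j\le q$ that

$$\|T^j-\bar T^j\|\le\sum_{i\ge1}\binom ji\kappa^{i+1}q^{-4i}=O(q^{-3}).$$

Consequently $E=T^q$ has the following properties:

- $E=O(q^{-1})$;
- its lower right block is $G^q+O(q^{-3})$;
- its first $l-\nu$ rows are $RT^{q-1}=O(q^{-5})$.

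*The new iterate.* Let $d=J^{-1}r(w)$. By (4) and (15), the upper part of $d$ is $a+O(q^{-5}t)$, and $d=(0,b/2)+O(q^{-3}t)$. The matrix $I-2E+T$ in (6) is bounded, and its first $l-\nu$ rows are $(I\ \ 0)+O(q^{-4})$. Hence

$$a'=O(q^{-4}t),\qquad b'=\big(G^q+\tfrac12(I-G)\big)b+O(q^{-3}t).$$

Using (17) and $\|a\|\le q^{-3}t$, we obtain

$$w'=\lambda w+\frac{\gamma_k}{2q}(0,Yb)+O(q^{-3}t),\qquad \gamma_k=1-\frac{2q\mu}{1-s}. \tag{18}$$

By Lemma 4, $\gamma_k\to\gamma:=1-\log2$. In particular $w'=\lambda w+O(q^{-2}t)$. Since $q\lambda\to\infty$,

$$t'=\big(\lambda+O(q^{-2})\big)t>0,\qquad \|a'\|=o(q^{-3})\,t',\qquad \|w'/t'-w/t\|=o(q^{-1}). \tag{19}$$

As $\lambda\to0$, we also have $t'\le t/32$. Thus (15) holds at $k+1$.

*The new residual.* Put $F=J^{-1}J'$, which is bounded by (3). By (7), $T'=(I-F)+EF$. The first $l-\nu$ rows of $I-F$ are $O(t)$, so $R'=O(q^{-5})$. Since $w/t=\theta+o(1)$ and $w'/t=o(1)$, (3) also gives $T'=Q+o(1)$. This proves the first two conditions of (16) at $k+1$.

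By (3) and (18), the upper right block of $F$ is $O(q^{-5})$, and its lower right block is

$$\lambda I+\frac{\gamma_k}{2q}D(w)^{-1}D(Yb)+O(q^{-3})=\lambda I+\frac{\gamma}{2q}\Pi Y+o(q^{-2}).$$

The lower right block of $I-E$ is $(1-\mu)I+O(q^{-2})$. Because $\lambda\to0$, the lower right block of $I-T'=(I-E)F$ is

$$(1-\mu)\lambda I+\frac{\gamma}{2q}\Pi Y+o(q^{-2}).$$

By definition this block equals $s'I+Y'/(2q)$, and $s'=(1-\mu)\lambda$. Therefore

$$Y'=(1-\log2)\,\Pi Y+o(q^{-1}). \tag{20}$$

Since $0<1-\log2<1/2$, we get $\|Y'\|_*\le(2q)^{-1}$. This finishes the inductive step.

*Conclusion.* Fix $k_0$ large enough for the estimates above. By Lemma 3, conditions (15) and (16) hold at $k_0$ when $t_1$, $\rho$ and $\|w_1/t_1-v\|$ are small. They then hold for all $k\ge k_0$, and (14) follows from (19) and (10). By (19) the directions form a Cauchy sequence. By (15) their limit lies in the kernel and is close to $\theta$, so it is regular. Finally, $E_k=O(2^{-k})$ has lower right block $\mu_kI+O(4^{-k})$, which gives the assertion on $\|E_k\|$.

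(ii) Here $J(w)^{-1}r(w)=w+O(\|w\|^2)$, and $J(w)^{-1}J(w')=I+O(\|w\|)$ for $\|w'\|\le\|w\|$. Put $\delta_k=\|T_k\|$. While $\delta_k$ and $t_k$ are small, (6) and (7) give, for some constant $c\ge1$,

$$t_{k+1}\le c(\delta_k+t_k)t_k,\qquad \delta_{k+1}\le\delta_k^2+ct_k,$$

the second inequality for $k\ge N$. Take a small $\delta\le1/(4c)$, and let $\rho\le\delta$ and $t_1\le\delta/(2c)$. By induction, $\delta_k\le\delta$ and $t_{k+1}\le t_k/2$. The second inequality then gives $\delta_k\to0$, and the first gives superlinear convergence. ∎

We finally limit what other choices of Step 3 can achieve. In the next theorem the points $w_k$ may be produced by any rule, and the numbers of Schulz steps are arbitrary.

**Theorem 3.** *Assume $\nu\ge1$ and* (H1). *Let $w_k\to w^*$, with the vectors $w_k-w^*$ nonzero and in a fixed regular cone. Suppose that, for large $k$, $V_k$ is obtained from $V_{k-1}$ by $p_k$ Schulz steps for $J_k$, and that $E_k=I-V_kJ_k\to0$. Then there is $c>0$ such that, for large $k$,*

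$$\frac{t_k}{t_{k-1}}\ \ge\ c\Big(1-\|E_k\|^{2^{-p_k}}\Big). \tag{21}$$

*If the directions $(w_k-w^*)/t_k$ converge, every $c<1$ is admissible. In all cases,*

$$\log_2(1/t_k)\le p_1+\dots+p_k+O(k). \tag{22}$$

*Proof.* We take $c<1$, so only indices with $t_k\le t_{k-1}$ matter. For these, consider

$$M_k=V_{k-1}J_k=(I-E_{k-1})J_{k-1}^{-1}J_k.$$

By (3), $M_k$ differs by a matrix tending to zero from a bounded block triangular matrix with upper left block $I$. So $l-\nu$ of its eigenvalues, counted with multiplicity, tend to $1$. By (5), as $k\to\infty$,

$$|\det M_k|\sim\Big(\frac{t_k}{t_{k-1}}\Big)^\nu\,\frac{|\det D(w_k/t_k)|}{|\det D(w_{k-1}/t_{k-1})|}.$$

The last quotient is bounded, and it tends to $1$ if the directions converge. Hence one of the other $\nu$ eigenvalues, say $\chi$, satisfies $c|\chi|\le t_k/t_{k-1}$, with $c$ as in the statement.

Since $E_k=(I-M_k)^{2^{p_k}}$, we have

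$$1-|\chi|\le|1-\chi|\le\|E_k\|^{2^{-p_k}},$$

and (21) follows. By concavity, $1-\|E_k\|^{2^{-p_k}}\ge2^{-p_k}(1-\|E_k\|)$. Multiplying the inequalities (21) gives (22). ∎

**Remarks.** (i) The sequences of Theorem 2(i) satisfy the hypotheses of Theorem 3 with $p_k=k$. For them, $t_k/t_{k-1}$ and $1-\|E_k\|^{2^{-k}}$ are both asymptotic to $(\log2)k2^{-k}$, so (21) is asymptotically sharp. Also, (14) gives

$$\log_2(1/t_k)=\tfrac12k^2-k\log_2k+O(k),$$

which attains the leading term of (22). Under the hypotheses of Theorem 3, a bounded number of Schulz steps per iteration never gives superlinear convergence.

(ii) To reach $t_k\le2^{-d}$, the original step needs asymptotically $d$ evaluations of $r$ and $J$, and $d^2/2$ Schulz steps. The extrapolated step needs $\sqrt{2d}$ evaluations and $d$ Schulz steps.

(iii) The set $\Theta$ may cover all but an arbitrarily small part of the unit sphere. So if $\rho\le\|r(w_1)\|$, the conclusions of Theorems 1 and 2(i) hold for a set of starting points of Lebesgue density one at $w^*$.

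(iv) The contraction in (20) comes from the Schulz residual, through the limit $2^{k+1}\mu_k\to\log2$. Exact inverses do not provide it. For $r(b)=(b_1^2,b_2^2)$, the step with $2J_k^{-1}-J_{k-1}^{-1}$ reads $b_{i,k+1}=b_{i,k}^2/(2b_{i,k-1})$, so $b_{1,k}/b_{2,k}$ is a geometric progression. An arbitrarily small change of direction between two consecutive iterates then drives the direction to a coordinate axis, which is not regular.

## References

[1] J. F. Bonnans: Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Appl. Math. Optim.*, **29** (1994), 161-186.

[2] D. W. Decker, H. B. Keller and C. T. Kelley: Convergence rates for Newton's method at singular points, *SIAM J. Numer. Anal.*, **20** (1983), 296-314.

[3] F. Facchinei, A. Fischer and C. Kanzow: On the accurate identification of active constraints, *SIAM J. Optim.*, **9** (1998), 14-32.

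[4] A. Fischer, A. F. Izmailov and M. Jelitte: Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives, preprint, Optimization Online (2023).

[5] A. Griewank: Starlike domains of convergence for Newton's method at singularities, *Numer. Math.*, **35** (1980), 95-111.

[6] O. H. Hald: On a Newton-Moser type method, *Numer. Math.*, **23** (1975), 411-426.

[7] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov: Critical solutions of nonlinear equations: local attraction for Newton-type methods, *Math. Program.*, **167** (2018), 355-379.

[8] M. Karapetyants, V. Kolmogorov and J. Zapata: Computing singular solutions of polynomial systems: towards superlinear convergence without deflation, arXiv:2607.06329 (2026).

[9] C. T. Kelley and R. Suresh: A new acceleration method for Newton's method at singular points, *SIAM J. Numer. Anal.*, **20** (1983), 1001-1009.

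[10] K. Lee, N. Li and L. Zhi: Two-step Newton's method for deflation-one singular zeros of analytic systems, arXiv:2305.10803 (2023).

[11] F. Mannel: On the convergence of Broyden's method and some accelerated schemes for singular problems, arXiv:2111.12393 (2021).

[12] T. Noda and H. Ishii: A general Newton method for systems of nonlinear equations II, *Math. Japonica*, **48** (1998), 447-452.

[13] C. Oberlin and S. J. Wright: An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems, *Math. Program.*, **117** (2009), 355-386.

[14] S. Saito: On solving equations arising from optimization problems by some generalized Newton method (2003).

[15] G. Schulz: Iterative Berechnung der reziproken Matrix, *Z. Angew. Math. Mech.*, **13** (1933), 57-59.

[16] S. Ulm: On iterative methods with successive approximation of the inverse operator (in Russian), *Izv. Akad. Nauk Est. SSR*, **16** (1967), 403-411.
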